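# A population threshold for zeroth-order optimization over stochastic ridge landscapes

Claude

*Autonomous unpublished manuscript*

**Variance-reduced zeroth-order methods such as PVRE find an ϵ-stationary point of a smooth stochastic objective in $n$ variables with $\tilde{\mathcal O}(n\epsilon^{-3})$ function evaluations. We ask how far this can be improved when every sample loss is an unknown, smooth, Lipschitz ridge function, as in the classification problems on which these methods are tested. The answer depends on the number $K$ of points evaluated on one data sample. With $K=3n$, a single pass and $\tilde{\mathcal O}(\min\{n,\epsilon^{-2}\}\epsilon^{-2})$ evaluations suffice if computation is unrestricted, and this is optimal up to logarithms. If instead $K\,\mathrm{polylog}(1/\epsilon)\le n\le\epsilon^{-2}$, every single-pass method needs $\epsilon^{\delta}\min\{nK^{-1/2}\epsilon^{-3},\,n^{1/3}\epsilon^{-10/3}\}$ evaluations, for any fixed $\delta>0$. In particular, for $\mathrm{polylog}(1/\epsilon)\le n\le\epsilon^{-1/2}$, PVRE is optimal up to a factor $\epsilon^{-\delta}$ among single-pass methods with constant $K$, even on ridge losses.**

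The problem studied here is

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E_{\xi\sim\mathcal D}[F(x;\xi)],\qquad F(x;\xi)=\phi_\xi(\langle z_\xi,x\rangle),\quad\|z_\xi\|=1. \tag{1}$$

A loss of this form is called a ridge function. Both the direction $z_\xi$ and the possibly nonconvex link $\phi_\xi$ are hidden. A method observes only values $F(x;\xi)$, and it seeks a point with $\|\nabla f(x)\|\le\epsilon$.

Pei et al. [1] combined recursive momentum [2] with a population of Gaussian perturbations. Their method, PVRE, uses $\tilde{\mathcal O}(n\epsilon^{-3})$ evaluations for general smooth losses. Two features of that work prompt our question. All three of its benchmark models have the form (1), although the analysis does not use this. Also, each individual in the population receives its own data sample, so a sample is evaluated only four times, however large the population is. Does the ridge structure permit a better rate, and can a method of this design attain it?

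We show that a better rate exists and that this design cannot attain it. For smooth Lipschitz ridge losses, sharing each sample among $3n$ points lowers the exponent of $1/\epsilon$ from 3 to the optimal value 2. This counts evaluations only, since the method minimizes a nonconvex model globally. If the shared population is smaller by a polylogarithmic factor and $n\le\epsilon^{-2}$, single-pass methods need at least $\sqrt n\,\epsilon^{-3+\delta}$ evaluations.

The difficulty in the lower bound is that ridge functions are not local: one fully observed sample carries information about the whole landscape. We build a hard landscape from Gaussian bumps and express it through random cosines. A few evaluations of such a cosine then reveal only the bumps near the span of the evaluated points.

**Notations** We write $\|\cdot\|$ for the Euclidean norm, $B(x,R)$ for a closed ball, $\mathcal N$ for the standard Gaussian law and $[b]$ for $\{1,\dots,b\}$. The letters $c,C$ are positive absolute constants.

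## Preliminaries and assumptions

### Methods

Methods may be randomized and adaptive, and may evaluate and output any points. A method *solves* a class with $Q$ evaluations if, on every instance, it uses at most $Q$ evaluations and outputs a point with $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$.

**Definition 1** (*Shared population*) A method is *single-pass with population $K$* if it draws samples one at a time, evaluates each at no more than $K$ adaptively chosen points, and then discards it.

### Assumptions

**Assumption 1** (*Bounded gap*) $f(0)-\inf f\le\Delta$.

**Assumption 2** (*Smooth links*) Every $\phi_\xi'$ is $L$-Lipschitz.

**Assumption 3** (*Lipschitz links*) Every $\phi_\xi$ is $M_\xi$-Lipschitz, and $\mathbb E M_\xi^2\le M^2$.

Let $\mathcal C(\Delta,L,M)$ be the class of problems (1) satisfying these assumptions. It contains the logistic regression and nonconvex SVM benchmarks of [1]. The assumptions of [1] hold on it with $\sigma=G=M$. Thus PVRE, returning a random iterate, solves it as a single-pass method with population 4.

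### Standard tools

Below, $\varsigma_i$ are independent uniform signs.

**Fact 1** (*Contraction* [3]) If $\psi_i$ is $M_i$-Lipschitz, $\psi_i(0)=0$ and $\|z_i\|=1$, then $\mathbb E\sup_{\|x\|\le1}|\sum_i\varsigma_i\psi_i(\langle z_i,x\rangle)|\le2(\sum_iM_i^2)^{1/2}$.

**Fact 2** (*Dudley's bound for half-spaces* [4]) For $y_i\in\mathbb R^d$ and real $w_i$, we have $\mathbb E\sup_H|\sum_i\varsigma_iw_i\mathbf 1\{y_i\in H\}|\le C(d\sum_iw_i^2)^{1/2}$, where $H$ ranges over half-spaces.

**Fact 3** (*Matrix deviation* [4]) If $\Pi\in\mathbb R^{k\times n}$ has independent $N(0,1/k)$ entries and $\mathcal G\subset\mathbb R^n$, then $\mathbb E\sup_{g\in\mathcal G}\big|\|\Pi g\|-\|g\|\big|\le Ck^{-1/2}\,\mathbb E_{v\sim\mathcal N}\sup_{g\in\mathcal G}|\langle v,g\rangle|$.

**Fact 4** (*The sphere* [4, 5]) Let $u$ be uniform on the unit sphere of $\mathbb R^d$. It lies within $1/2$ of a fixed subspace of dimension at most $d/C$ with probability at most $e^{-cd}$. For smooth $h>0$,
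$$\mathbb E[h\log h]-\mathbb Eh\,\log\mathbb Eh\le\frac1{2(d-1)}\,\mathbb E\frac{\|\nabla h\|^2}{h}.$$

## Large populations: modelling a whole ball

The lemmas of this section are proved in Appendix A.

One gradient of a ridge function, taken at a random point, estimates the function on an entire ball. Fix $\nu\in(0,1]$ and let $H(t)$ be $t/(2\nu)$ clipped to $[-\frac12,\frac12]$. For $g\ne0$, put $\bar g=g/\|g\|$ and

$$\Gamma_x(g,v)=\sqrt{2\pi}\,\|g\|\,e^{\langle\bar g,v\rangle^2/2}\big[H(\langle\bar g,x-v\rangle)-H(-\langle\bar g,v\rangle)\big],\qquad\Gamma_x(0,v)=0.$$

**Lemma 1** (Estimation from one gradient) *Let $F$ be a differentiable $M$-Lipschitz ridge function. For all $\bar x$, $R>0$ and $\|x\|\le1$,*
$$\Big|\mathbb E_{v\sim\mathcal N}\,\Gamma_x\big(\nabla F(\bar x+Rv),v\big)-\frac{F(\bar x+Rx)-F(\bar x)}R\Big|\le2\nu M.$$

Uniformly over the ball, the noise from data sampling is dimension-free, whereas the noise from sampling $v$ costs a factor $n$. We therefore take $n$ gradients per sample. They are parallel, so together they cost only $3n$ evaluations.

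**Lemma 2** (Uniform model) *Under Assumptions 2 and 3, for any ball $B(\bar x,R)$, evaluating each of $N$ fresh samples $3n$ times yields a continuous $\hat f$ such that, with probability at least $3/4$,*
$$\sup_{x\in B(\bar x,R)}|\hat f(x)-f(x)+f(\bar x)|\le CRM/\sqrt N.$$

Algorithm 1 uses these models on shrinking balls. Its accumulating penalties follow the variational principle of Borwein and Preiss [6] and the recursive regularization of Allen-Zhu [7].

> **Algorithm 1.** Descent by shared-population models.
>
> Let $T\ge1$ be the least integer with $2^T\ge4(T+1)\Delta L/\epsilon^2$. Set $\alpha=\epsilon/(2T+2)$, $N=\lceil CM^2/\alpha^2\rceil$ and $x_0=0$.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. Set $R_t=2^{-t}\Delta/\alpha$.
> 2. Build $\lceil C\log(2T)\rceil$ independent models on $B(x_t,R_t)$ by Lemma 2, and let $\hat f_t$ be their pointwise median.
> 3. Let $x_{t+1}$ minimize $\hat f_t(x)+\alpha\sum_{i\le t}\|x-x_i\|$ over $B(x_t,R_t)$.
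>
> **return** $x_T$

## Small populations: a hard ridge landscape

The lemmas of this section are proved in Appendix B. Fix $\delta\in(0,1)$, let $\epsilon$ be sufficiently small in terms of $\delta$, and set

$$\lambda=\lceil\log^2(1/\epsilon)\rceil,\quad q=\lceil12/\delta\rceil,\quad b=\lambda^q,\quad s=\max\{\sqrt K,(\epsilon n^2)^{1/3}\}.$$

Suppose $2K\lambda^{q+2}\le n\le\epsilon^{-2}$. Then

$$\epsilon s\le\epsilon\sqrt n\le\epsilon n/s\le\sqrt{\epsilon s}. \tag{2}$$

The symbol $\lesssim$ hides a power of $\lambda$ whose exponent depends only on $q$. A quantity is *negligible* if it is uniformly smaller than every fixed power of $\epsilon$, as $e^{-c\lambda}$ is. For a constant $C_1(q)$ much larger than the hidden exponents in Lemma 5 and its proof, let $r$ be the largest integer with

$$(\lambda^6b)^r\le\lambda^{-C_1}/(\epsilon s). \tag{3}$$

Assume for now that $r\ge1$, and put $\ell_j=(\lambda^6b)^{r+2-j}$. Then $r\le\lambda$ and $\ell_1\le1/\epsilon$.

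### A counter made of Gaussian bumps

Split $x$ into blocks $x^{j,i}\in\mathbb R^{K\lambda}$, for $j\in[r]$ and $i\in[b]$, and a remaining block $y$ of dimension $d\ge n/2$.

An *inner node* is a word $a\in[b]^j$ with $1\le j\le r$. It has level $j$ and block $x^{j,a_j}$. A word $a$ of length below $r$, including the empty word, has children $a1,\dots,ab$. A word of length $r$ has one child, the *leaf* $a*$, with level $r+1$ and block $y$. Each node $m$ receives an independent uniform unit vector $u_m$ in its block.

For a node of level $j$, write $\ell=\ell_j$ and define three functions of its block:

$$A_m(x)=\lambda\int_1^\ell e^{-\lambda\|x-\rho u_m\|^2/\rho^2}d\rho+\lambda^4\int_1^\ell e^{-\lambda\|x-\ell u_m\|^2/\rho^2}d\rho,$$

$$E_m(x)=e^{-\lambda\|x-\ell u_m\|^2/\ell^2},\qquad S_m(x)=\tfrac32h\big(e^{-\|x/h-u_m\|^2/2}-e^{-1/2}\big).$$

Here $h=10$ for inner nodes and $h=10\sqrt n/s$ for leaves. The function $A_m$ carves a narrow channel ending at $\ell u_m$, $E_m$ detects that end, and $S_m$ is a gentle slope toward the entrance. Let $V(x)=\sqrt{1+\|x\|^2}$.

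**Lemma 3** (One channel) *Let $W\in[0.9,1]$. Let $\kappa\in[0,2]$ for an inner node and $\kappa\in[0,1]$ for a leaf. If $\|\nabla(V-WA_m-\kappa S_m)(x)\|\le2/\lambda$, then either $\|x-\ell u_m\|\le1$, or both $\|x\|\le2$ and $\kappa<0.9$.*

For a word $a$ of length $j-1<r$, define the gates

$$w_{a,i}=\prod_{i'<i}E_{ai'}\prod_{i'\ge i}e^{-\lambda\|x^{j,i'}\|^2/\ell_j^2},\qquad W_\emptyset=1,\quad W_{ai}=W_aw_{a,i}.$$

For every word $a$, let $\pi_a$ be the product of $E_m$ over its children. Set $\gamma_a=A_{a*}+S_{a*}$ when $a$ has length $r$, and otherwise

$$\gamma_a=\sum_{i=1}^b\Big[A_{ai}+\big(w_{a,i}\pi_{ai}+E_{a(i+1)}\big)S_{ai}+w_{a,i}\gamma_{ai}\Big],\qquad E_{a(b+1)}=0.$$

The landscape is $U=\sum_{\text{blocks}}V-\gamma_\emptyset$. Number the nodes $1,\dots,J$ in post-order, so that node $J$ is the one-letter word $b$.

**Lemma 4** (Stationarity completes the counter) *We have $U(0)-\inf U\le7\lambda^4b\ell_1$. If $\|\nabla U(x)\|\le1/\lambda$, then $\|x^{1,b}-\ell_1u_J\|\le1$.*

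### Realization by ridge losses

Unrolling $\gamma_\emptyset$ gives two parts for each node, where $S_{a0}=0$:

| Node | Hidden part | Cue |
|---|---|---|
| inner $ai$ | $W_a(A_{ai}+E_{ai}S_{a(i-1)})$ | $W_aw_{a,i}\pi_{ai}S_{ai}$ |
| leaf $a*$ | $W_aA_{a*}$ | $W_aS_{a*}$ |

Split each $S_m$ into its Gaussian and its constant, so that all resulting terms are Gaussian bumps. Terms that differ only in the word $a$, of a given length, form a *type* $p$. There are $\mathcal O(rb)$ discrete types, each given mass one, and $\mathcal O(rb)$ families indexed by $\rho$, each given the measure $d\rho/\rho$. The total mass is $\lesssim1$. Normalizing it to a probability measure $\mu$ gives

$$\gamma_\emptyset(x)=\int\alpha_p\sum_a e^{-\|D_p(x-c_{p,a})\|^2/2}\,\mu(dp), \tag{4}$$

with nonnegative diagonal matrices $D_p\neq0$. Only the centers $c_{p,a}$ depend on the hidden directions. Put

$$\Omega_p=\sqrt\lambda\,\|D_p\|_F/s,\qquad\chi_p=1/\max\{\Omega_p,\Omega_p^2\},\qquad\beta_p=8\lambda\epsilon s\,\alpha_p/\chi_p.$$

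For $1\le m\le J+1$, the distribution $\mathcal D_m$ draws one of the following losses, each with probability $1/2$.

*Confining loss.* Choose a block uniformly, and a uniform unit vector $z$ in it. The loss is $4\lambda\epsilon s(rb+1)\psi(\langle z,x\rangle/s)$. Here $\psi(t)=\sqrt{\pi/2}\,\mathbb E\big|g_0+\|g\|t\big|$, where $g_0$ and $g$ are independent standard Gaussians in $\mathbb R$ and in the block.

*Cosine loss.* Draw $p\sim\mu$ and $\omega\sim\mathcal N$. Let $Z$ be the sum of $\beta_pe^{\mathrm i\langle\omega,D_pc_{p,a}\rangle}$ over the terms of type $p$ belonging to nodes before $m$. Let $Z'$ be the same sum over the cue of node $m$. It has at most one term, and none if $m=J+1$. Draw $\theta$ with density

$$1+\operatorname{Re}\big[e^{\mathrm i\theta}\big(Z\,\mathbf 1\{|Z|\le\tfrac14\}+Z'\big)\big] \tag{5}$$

relative to the uniform law on $[0,2\pi)$. The loss is $-\chi_p\cos(\langle\omega,D_px\rangle/s+\theta)$, replaced by zero if $\|\omega\|_\infty>\sqrt\lambda$.

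The hard instance is $\mathcal D=\mathcal D_{J+1}$. The other distributions serve the analysis, since $\mathcal D_m$ depends only on $u_1,\dots,u_m$.

**Lemma 5** (Admissibility) *For every choice of the directions:*

1. *The density (5) lies in $[\frac12,\frac32]$, and $\mathbb P(|Z|>\frac14)$ is negligible.*
2. *The types occurring in leaf cues have $|\beta_p|\lesssim\epsilon\sqrt n$.*
3. *The instance $\mathcal D$ belongs to $\mathcal C(1,1,1)$. Its objective and gradient differ negligibly from those of $2\lambda\epsilon s\,U(x/s)$, uniformly in $x$.*

### The cost of a leaf

Consider the linear span of the points submitted so far to the current sample, including the present query. The query *finds* node $m$ if the projection of this span onto the block of $m$ passes within $1/2$ of $u_m$. Let $t_m$ be the index of the first query that finds $m$, or $\infty$ if there is none. Put $t_0=0$ and $T_m=\min_{m'\ge m}t_{m'}$.

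**Lemma 6** (Sequential discovery) *Run a single-pass method with population $K$ on $\mathcal D$ for at most $\epsilon^{-5}$ queries. Except with negligible probability, $t_J<\infty$ implies $t_1<\dots<t_J$. Moreover, for some $Q_0\gtrsim n\epsilon^{-2}$ with $Q_0\le n\epsilon^{-2}$, the event*
$$\mathcal E_m=\{t_{m-1}<t_m=T_m\le t_{m-1}+Q_0\}$$
*has probability $o(1)$ as $\epsilon\to0$, uniformly over the leaves $m$.*

## Main results

Appendix C assembles the lemmas into the following theorems.

**Theorem 1** *Let $0<\epsilon\le M$ and $k=\min\{n,\lceil CM^2/\epsilon^2\rceil\}$. Given $\Delta,L,M$ and unrestricted computation, a single-pass method with population $3k$ solves $\mathcal C(\Delta,L,M)$ with*
$$\mathcal O\Big(\frac{kM^2}{\epsilon^2}\log^4\Big(2+\frac{\Delta L}{\epsilon^2}\Big)\Big)$$
*evaluations.*

**Theorem 2** *Let $\epsilon^2\le\min\{M^2,\Delta L\}/800$. Any method that solves $\mathcal C(\Delta,L,M)$, even with unrestricted reuse of samples, needs*
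$$Q\ge c\,\min\Big\{n,\frac{M^2}{\epsilon^2},\frac{\Delta L}{\epsilon^2}\Big\}\frac{M^2}{\epsilon^2}.$$

**Theorem 3** *For every $\delta\in(0,1)$ there are $C_\delta,\epsilon_\delta>0$ with the following property. If $\epsilon\le\epsilon_\delta$ and $K\log^{C_\delta}(1/\epsilon)\le n\le\epsilon^{-2}$, any single-pass method with population $K$ that solves $\mathcal C(1,1,1)$ needs*
$$Q\ge\epsilon^\delta\min\Big\{\frac{n}{\sqrt K\,\epsilon^3},\ \frac{n^{1/3}}{\epsilon^{10/3}}\Big\}.$$

**Remark** (Consequences for PVRE) Take $\Delta=L=M=1$. For $K=4$ and $4\log^{C_\delta}(1/\epsilon)\le n\le\epsilon^{-1/2}$, Theorem 3 gives $Q\ge\frac12n\epsilon^{-3+\delta}$. In this range, no change to the step-sizes, momentum, perturbations or number of individuals in PVRE improves its complexity by a power of $\epsilon$. Throughout the range of Theorem 3 the bound is at least $\sqrt n\,\epsilon^{-3+\delta}$, while population $3n$ gives $\tilde\Theta(n\epsilon^{-2})$. For $\mathrm{polylog}(1/\epsilon)\le n\le\epsilon^{-2+c}$, the population needed for the optimal single-pass rate is therefore $n$, up to polylogarithmic factors.

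## Related work

The $n\epsilon^{-3}$ upper bound goes back to SPIDER [8]. Lower bounds from hidden chains are due to Carmon et al. [9] and Arjevani et al. [10]. The latter proved an $\epsilon^{-3}$ bound for mean-square smooth gradient oracles in high dimension.

The closest zeroth-order lower bound is that of Xia and Yuan [11], which follows a bounded-domain result of Zhang et al. [12]. They prove $\Omega(n\epsilon^{-4})$ for $n\ge C\epsilon^{-2}\log(1/\epsilon)$ when only the mean is required to be smooth. Their work already contains nested chains and a separate block in which a direction must be estimated at every stage, and it uses a logarithmic Sobolev inequality. That inequality also yields the information bounds of [13]. These lower bounds do not impose the form (1). Our new ingredients are the counter of Gaussian bumps with few types and its realization by smooth ridge losses, which uses random Fourier features [14].

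For generalized linear models, dimension-free sample bounds for stationarity appear in [15], and random projection was used for private stationarity in [16]. These works have access to the data, so they do not count black-box evaluations. Dimension-free zeroth-order rates under a bounded curvature trace are known [17], and lower bounds for that setting are studied in [18]. Accordingly, the $\epsilon^{-4}$ rate for very large $n$ is not the new part of Theorem 1. The new parts are the rate $n\epsilon^{-2}$ in every smaller dimension and the logarithmic dependence on $\Delta L$. Theorem 2 adapts the testing argument of Duchi et al. [19].

## Conclusion

On smooth Lipschitz ridge losses, the evaluation complexity of PVRE can be lowered to $\tilde\Theta(\min\{n,\epsilon^{-2}\}\epsilon^{-2})$. For $\mathrm{polylog}(1/\epsilon)\le n\le\epsilon^{-2+c}$, a single-pass method obtains this rate only by sharing samples among nearly $n$ points. We do not know whether Theorem 1 can be attained in polynomial time in all dimensions. We also do not know whether Theorem 3 is tight for polynomially large $K$ or for $n>\epsilon^{-1/2}$.

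## Appendix A: Proofs for large populations

### Proof of Lemma 1

Let $z$ be the unit direction of $F$. Put $\psi(t)=F(\bar x+Rtz)/R$, $t=\langle z,x\rangle$ and $\sigma=\langle z,v\rangle\sim N(0,1)$. The gradient at $\bar x+Rv$ is $\psi'(\sigma)z$. Let $\zeta$ be uniform on $[-\nu,\nu]$. Since $H$ is odd and $H(t)=\mathbb P(t+\zeta\ge0)-\frac12$,

$$\Gamma_x=\sqrt{2\pi}\,e^{\sigma^2/2}\psi'(\sigma)\,\mathbb E_\zeta\big[\mathbf 1\{\sigma\le t+\zeta\}-\mathbf 1\{\sigma\le\zeta\}\big]. \tag{6}$$

Integrating over $\sigma$ gives $\bar\psi(t):=\mathbb E_\zeta[\psi(t+\zeta)-\psi(\zeta)]$. This is within $2\nu M$ of $\psi(t)-\psi(0)$. ∎

### Proof of Lemma 2

Take $\nu=N^{-1/2}$ and independent $v_{il}\sim\mathcal N$ for $i\in[N]$, $l\in[n]$. First suppose that $g_{il}=\nabla F(\bar x+Rv_{il};\xi_i)$ is known, and set

$$\hat f(\bar x+Rx)=\frac R{Nn}\sum_{i,l}\Gamma_x(g_{il},v_{il}).$$

We bound three contributions to the expected uniform error divided by $R$.

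*Solution noise.* Expression (6) vanishes when $|\sigma|>2$. It is therefore a weight of size at most $19M_{\xi_i}$, independent of $x$, times an average of differences of half-space indicators at $(z_{\xi_i},\sigma)\in\mathbb R^{n+1}$. Conditional on the samples, symmetrization and Fact 2 bound the deviation from the conditional mean by $C(n^2\sum_iM_{\xi_i}^2)^{1/2}/(Nn)$. The expectation of this is at most $CM/\sqrt N$.

*Data noise.* The conditional mean is $N^{-1}\sum_i\bar\psi_i(\langle z_{\xi_i},x\rangle)$. Each $\bar\psi_i$ is $M_{\xi_i}$-Lipschitz and vanishes at 0. Symmetrization and Fact 1 give $4M/\sqrt N$.

*Bias.* Lemma 1 gives $2M/\sqrt N$.

By Markov's inequality, the error is at most $CRM/\sqrt N$ with probability at least $7/8$.

It remains to approximate the gradients $g_l=a_lz$ of one sample. Draw a uniform unit vector $e$. At each of the $n$ points, compute the forward difference $d_l$ along $e$ with step $\eta$. This takes $2n$ evaluations. At a point $*$ that maximizes $|d_l|$, compute the coordinate-wise difference vector $\hat g_*$ with $n$ more evaluations. Return $(d_l/d_*)\hat g_*$ as the estimate of $g_l$, or zero if $d_*=0$.

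With $\iota=L\eta\sqrt n$, we have $|d_l-a_l\langle z,e\rangle|\le\iota$ and $\|\hat g_*-g_*\|\le\iota$. As $|d_l|\le|d_*|$, every estimate has error at most $3\iota/|\langle z,e\rangle|$.

The map $\Gamma_x(\cdot,v)$ is positively homogeneous, and it is $C(1+\|v\|)/\nu$-Lipschitz for all $\|x\|\le1$. The laws of $\|v\|$ and $\langle z,e\rangle$ depend only on $n$, and the latter has no atom at 0. Hence $\eta$ can be chosen from $n,N,L,M$ so that using the estimates changes $\hat f$ by at most $RM/\sqrt N$ with probability at least $7/8$. ∎

## Appendix B: Proofs for small populations

Direct calculation gives

$$0\le A_m\le2\lambda^4\ell,\qquad\|\nabla S_m\|\le0.91,\qquad|S_m(x)|\le\min\{h,0.91\|x\|\}.$$

A bump $e^{-\lambda\|x-x'\|^2/\rho^2}$ with $\rho\ge1$ has gradient norm at most $\sqrt\lambda/\rho$. Its gradient is negligible wherever its value is at most $e^{-\lambda/4}$.

### Proof of Lemma 3

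Drop the index $m$. Let $\Phi=V-WA-\kappa S$, and write $A=A^{(1)}+A^{(2)}$ for the two summands of $A$. Decompose $x=tu+x_\perp$ with $x_\perp\perp u$.

All bumps in $A$ and $S$ have positive coefficients and centers on $\mathbb Ru$. The component of $\nabla\Phi$ along $x_\perp$ is therefore at least $\|x_\perp\|/V$. This gives $\|x_\perp\|\le3\sqrt{1+t^2}/\lambda$. Assume $\varrho:=\|x-\ell u\|>1$, and consider four cases.

*Case $t\le1$.* Here $\partial_uA\ge0$ and $\partial_uS\ge0$, so $\partial_u\Phi\le t/V-\kappa\,\partial_uS$. This excludes $t<-1$, and hence $\|x\|\le2$. Since $1-t/h\in[0.9,1.1]$, we have $\partial_uS\ge0.89$. Also $t/V\le0.71$, so $\kappa<0.9$.

*Case $t>1$, $E(x)\ge1/\lambda$.* A change of variables gives

$$\|\nabla A^{(2)}\|=2\lambda^{9/2}\int_{\sqrt\lambda\varrho/\ell}^{\sqrt\lambda\varrho}e^{-\sigma^2}d\sigma\ge\lambda^3,$$

because the range contains $[\sqrt{\log\lambda},\sqrt{\log\lambda}+\lambda^{-1/2}]$. Since $\|\nabla A^{(1)}\|\le\lambda^{3/2}\log\ell\le\lambda^2$, this contradicts the hypothesis.

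*Case $t\ge\ell$.* Here $\partial_uA\le0$ and $t/V\ge0.99$. Also $\kappa\,\partial_uS\le0.91$, since $\partial_uS\le0$ for an inner node. Thus $\partial_u\Phi\ge0.08$, a contradiction.

*Case $1<t<\ell$, $E(x)<1/\lambda$.* Here $\partial_uA^{(2)}\ge0$. The integrand of $A^{(1)}$ is a function of $x/\rho$, so integration by parts in $\rho$ gives

$$t\,\partial_uA^{(1)}\ge\langle x,\nabla A^{(1)}\rangle\ge A^{(1)}-\lambda\ell E.$$

The set of $\rho\in[1,\ell]$ with $|\rho-t|\le t/\sqrt\lambda$ has length at least $t/\sqrt\lambda$. The integrand is at least $e^{-2}$ there, so $A^{(1)}\ge e^{-2}\sqrt\lambda\,t$. Moreover $\lambda\ell E\le2t$. This is immediate if $t\ge\ell/2$, and otherwise follows from $E\le e^{-\lambda/4}$. Hence $\partial_uA\ge e^{-2}\sqrt\lambda-2$, again a contradiction. ∎

### Proof of Lemma 4

The centers of distinct sibling gates are at least $\ell_j$ apart, so $w_{a,i}w_{a,i'}\le e^{-\lambda/2}$. At any point, at most one sibling gate exceeds $e^{-\lambda/4}$. The same holds for the weights $W_a$ of words of a given length. Terms carrying one of the other gates contribute negligibly to values and gradients.

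Induction from the leaves now gives

$$|\gamma_a|\le3\lambda^4b\ell_{j+1}\qquad\text{for words $a$ of length $j$}, \tag{7}$$

provided that either the leaf cues are omitted or $\|y\|\le2\ell_{r+1}$. The leaf cues total at most $V(y)$. This proves the gap bound.

Suppose $\|\nabla U(x)\|\le1/\lambda$. If $\|y\|>2\ell_{r+1}$, only $V$ and the leaf cues have non-negligible $y$-gradients. Then $\|\nabla_yU\|\ge0.99-0.91-o(1)$, which is impossible. So (7) holds at $x$.

Say that a node $m$ of level $j$ is *complete* if its block is within 1 of $\ell_ju_m$. We prove, by downward induction on $j$, the following claim: if $a$ has length $j-1$ and $W_a\ge e^{-(j-1)/\lambda^2}$, then all children of $a$ are complete.

For such a word, the gradient of $U$ in the block of a child $m$ is

$$\nabla V-W_a\nabla A_m-\kappa_m\nabla S_m+\text{error},$$

where $\kappa_{a*}=W_a$ and $\kappa_{ai}=W_a(w_{a,i}\pi_{ai}+E_{a(i+1)})$. Apart from negligible terms, the error comes from differentiating $\pi_a$, $E_m$ and at most one gate $w_{a,i'}$. For $j\le r$, (7) bounds it by

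$$\frac{\sqrt\lambda}{\ell_j}\big(30+3\lambda^4b\ell_{j+1}\big)=o(1/\lambda).$$

For $j=r+1$ only $\pi_a$ contributes, giving $10\sqrt\lambda/\ell_{r+1}$. Thus Lemma 3 applies to every child. For a leaf, $\kappa_{a*}\ge0.9$, which proves the base case.

For $j\le r$, each child is either complete, or has block norm at most 2 and $\kappa_m<0.9$. If $a(i+1)$ is complete then $\kappa_{ai}\ge0.9$, so the complete children form an initial segment. Suppose $ai$ is the first incomplete child. Then

$$w_{a,i}\ge e^{-4b\lambda/\ell_j^2}\ge e^{-1/\lambda^2}.$$

By induction all children of $ai$ are complete, so $\pi_{ai}\ge e^{-1/\lambda^2}$. Hence $\kappa_{ai}\ge0.9$, a contradiction. The claim for the empty word finishes the proof. ∎

### Proof of Lemma 5

The small blocks have total dimension $\lesssim K\le s^2$, and $\ell_{r+1}\lesssim1$. Reading off the coefficients and widths in (4) gives the following bounds, in the sense of $\lesssim$. For discrete types put $\rho=1$.

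| Type | $\lvert\alpha_p\rvert$ | $\lVert D_p\rVert_F$ | $\lvert\beta_p\rvert$ |
|---|---|---|---|
| leaf cues | $\sqrt n/s$ | $s$ | $\epsilon\sqrt n$ |
| other types involving $y$ | $1$ | $\sqrt n$ | $\epsilon n/s$ |
| all remaining types | $\rho$ | $s/\rho$ | $\epsilon s$ |

This proves part 2. With (2) and (3), it also gives $|\beta_p|(\lambda\sqrt b)^r\le1/4$. In particular, (5) lies in $[\frac12,\frac32]$.

Fix $p$. By the product form of $W_a$, the sum $Z/\beta_p$ is the root value of a recursion

$$Y_a=\sum_{i=1}^be^{\mathrm i\varphi_{a,i}}Y_{ai},\qquad\varphi_{a,i}=\sqrt{2\lambda}\sum_{i'<i}\langle\omega^{j,i'},u_{ai'}\rangle,$$

where $a$ has length $j-1$. The recursion has at most $r$ levels, and its terminal values have modulus at most 1.

The values $Y_{ai}$ depend only on blocks of $\omega$ at levels beyond $j$. The increments of $\varphi_{a,i}$ in $i$ are independent $N(0,2\lambda)$ variables. Modulo $2\pi$, each is within $\mathcal O(e^{-\lambda})$ of uniform in total variation. Up to negligible probability, $\varphi_{a,2},\dots,\varphi_{a,b}$ are therefore independent uniform phases. Hoeffding's inequality gives $|Y_a|\le\lambda\sqrt b\max_i|Y_{ai}|$ except with negligible probability. A union bound over the words proves part 1.

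The truncation of $\omega$ ensures $\|D_p\omega\|/s\le\Omega_p$, so every cosine loss is 1-Lipschitz and 1-smooth. For a confining loss, $|\psi'|\le\sqrt{\pi n/2}$ and $0\le\psi''\le n$. Its Lipschitz and smoothness constants are thus $\lesssim\epsilon n/s$, and they are at most 1 by (2) and (3).

In each block, $\mathbb E_z\psi(\langle z,x\rangle)=V(x)$. The confining losses therefore contribute $2\lambda\epsilon s\sum V$, evaluated at $x/s$. For uniform $\theta$,

$$\mathbb E\big[\cos(\varphi+\theta)\big(1+\operatorname{Re}(e^{\mathrm i\theta}Z)\big)\big]=\tfrac12\operatorname{Re}(e^{-\mathrm i\varphi}Z).$$

Without the two truncations, averaging over $\omega$ and $p$ shows by (4) that the cosine losses contribute $-2\lambda\epsilon s\,\gamma_\emptyset(x/s)$. The truncations act with negligible probability. The quantities $\chi_p|Z|$ and $\mathbb E\|D_p\omega\|^2$ are polynomially bounded in $1/\epsilon$. By Cauchy–Schwarz, the objective and its gradient change negligibly, uniformly in $x$. Finally, Lemma 4 and (3) give a gap of at most 1. ∎

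### Proof of Lemma 6

Fix the method's random bits. We may assume that it evaluates every sample it draws. We may also ignore the replacement of a cosine by zero, which affects the run with negligible probability.

*Step 1: what one sample reveals.* The *view* of a cosine sample consists of $p$, $\theta$ and the numbers $\langle\omega,D_px\rangle$ for the answered queries $x$. The view of a confining sample is the whole loss. Views determine all answers.

Let $\mathbb P_0$ be the sample law in which $\theta$ is uniform and independent of $(p,\omega)$. Let $X$ be the span of the answered queries, and let $P$ be the orthogonal projection onto $D_pX$. By successive Gaussian conditioning, under $\mathbb P_0$ the view determines $P\omega$ and leaves $P^\perp\omega$ standard Gaussian on the complement. This holds also for adaptive queries and stopping. Hence, for fixed $\tilde c$,

$$\mathbb E_0\big[e^{\mathrm i\langle\omega,\tilde c\rangle}\mid\text{view}\big]=\exp\big(\mathrm i\langle P\omega,\tilde c\rangle-\tfrac12\|P^\perp\tilde c\|^2\big). \tag{8}$$

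The likelihood ratio $\mathcal R_m$ of the view under $\mathcal D_m$ is the conditional expectation of (5), or 1 for a confining sample. It lies in $[\frac12,\frac32]$.

*Step 2: hidden terms.* Call a term *narrow in $m$* if its factor in the block of $m$ is $e^{-\lambda\|x-\rho u_m\|^2/\rho'^2}$ with $\rho'\le\rho$. If the answered queries have not found $m$, then $\tilde c=D_pc_{p,a}$ satisfies

$$\|P^\perp\tilde c\|^2=\min_{x\in X}\|D_p(x-c_{p,a})\|^2\ge\lambda/2.$$

So (8) has modulus at most $e^{-\lambda/4}$ for that term.

Every term in the hidden part of node $m$ is narrow in $m$. For $m>1$, every term in its cue is narrow in $m-1$:

- If $m$ is an inner node, then $m-1$ is its last child, which occurs in $\pi_m$.
- If $m=a*$, then $m-1$ is the left sibling of the lowest ancestor that has one, and it occurs in $W_a$.

Thus every term omitted from $\mathcal D_m$ is narrow in some node $\ge m$. By Lemma 5, removing the indicator in (5) changes $\mathcal R_m$ negligibly in $L^1(\mathbb P_0)$. We obtain the following for every fixed choice of directions.

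> (∗) Stop a sample just before answering a query that finds a node $\ge m$. The laws of the stopped view under $\mathcal D_m,\dots,\mathcal D_{J+1}$ are within negligible total variation of each other.

Couple sample by sample. The runs on $\mathcal D$ and $\mathcal D_m$ then agree up to the submission of query $T_m$, except with negligible probability. On $\mathcal D_m$ the run is independent of the later directions, so by Fact 4 it finds one of them with negligible probability. Outside a negligible event, $T_m<\infty$ therefore implies $T_m<T_{m+1}$ for every $m<J$. This proves the first assertion.

*Step 3: isolating a leaf.* Fix a leaf $m$. By the same coupling, it suffices to bound the probability of $\mathcal E_m$ on $\mathcal D_m$.

Consider a hybrid run. Its first phase uses $\mathcal D_{m-1}$ up to and including the sample that finds node $m-1$. Its second phase uses $\mathcal D_m$. For $m=1$ there is no first phase.

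Partition $\mathcal E_m$ by the index of the sample containing query $t_{m-1}$. Earlier samples find no node $\ge m-1$, so by (∗) changing their law costs a negligible amount. Changing the law of that one sample costs a factor of at most 3. Hence

$$\mathbb P(\mathcal E_m)\le3\,\mathbb P_{\mathrm{hyb}}(\mathcal E_m)+\text{negligible}.$$

The first phase is independent of $u=u_m$ and finds $m$ with negligible probability. Condition on that phase and on all other directions. Stop the second phase after $Q_0$ queries.

*Step 4: information about $u$.* Only one term of $\mathcal D_m$ depends on $u$, namely the Gaussian part of the cue. For this term the $y$-block of $\tilde c$ equals $u$, and its coefficient $\beta$ satisfies $\beta^2\lesssim\epsilon^2n$. Differentiating (8) and using $te^{-t}\le1$ gives

$$\|\nabla_u\mathcal R_m\|^2\le\beta^2(\|P\omega\|^2+1).$$

Let $K'\ge1$ be the number of queries to a sample. Each new linearly independent query adds a fresh standard Gaussian coordinate to $P\omega$. Wald's identity then gives $\mathbb E_0\|P\omega\|^2\le\mathbb E_0K'$, with $P=0$ for confining samples. Conditional on earlier samples, $\mathcal R_m\ge\frac12$ yields

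$$\mathbb E\|\nabla_u\log\mathcal R_m\|^2\le2\,\mathbb E_0\|\nabla_u\mathcal R_m\|^2\le4\beta^2\,\mathbb E_0K'\le8\beta^2\,\mathbb EK'.$$

The scores of successive samples are martingale differences. The score of the second phase therefore has second moment at most $8\beta^2Q_0$. Apply Fact 4 to its likelihood as a function of $u$, and integrate over the views. The mutual information between $u$ and the views satisfies

$$I\le4\beta^2Q_0/(d-1)\lesssim\epsilon^2Q_0.$$

Choose $Q_0=\lfloor n\epsilon^{-2}\lambda^{-C_2}\rfloor$ with $C_2(q)$ so large that $I\le n/\lambda$. If $u$ were independent of the views, the $Q_0$ queries would find it with probability at most $Q_0e^{-cd}\le e^{-c'n}$. Data processing for this event bounds its actual probability by $(I+\log2)/(c'n)=o(1)$. ∎

## Appendix C: Proofs of the theorems

### Proof of Theorem 1

First let $k=n$ and run Algorithm 1. By Lemma 2 and Hoeffding's inequality, with probability at least $0.9$ every median model has error at most $\alpha R_t/4$. Work on this event.

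Put $f_t=f+\alpha\sum_{i<t}\|\cdot-x_i\|$. We claim that $f_t(x_t)-\inf f_t\le\alpha R_t$. For $t=0$ this is Assumption 1. If it holds at $t$, then outside $B(x_t,R_t)$,

$$f_{t+1}(x)>\inf f_t+\alpha R_t\ge f_{t+1}(x_t).$$

So $f_{t+1}$ attains its global minimum in that ball. The point $x_{t+1}$ is within twice the model error of this minimum value. That is at most $\alpha R_{t+1}$, which proves the claim.

The same argument places a global minimizer $x^*$ of $f_{T+1}$ in $B(x_T,R_T)$. Its penalty is $(T+1)\alpha$-Lipschitz, so $\|\nabla f(x^*)\|\le\epsilon/2$. Since $LR_T\le\epsilon/2$, we get $\|\nabla f(x_T)\|\le\epsilon$. The number of evaluations is $\mathcal O(nNT\log(2T))$, which is within the stated bound.

If $k<n$, draw $\Pi$ as in Fact 3 and consider $\tilde f(y)=f(\Pi^\top y)$. This is a ridge problem in $\mathbb R^k$ with gap at most $\Delta$ and gradient $\Pi\nabla f(\Pi^\top y)$. The set $\mathcal G$ of all gradients of $f$ satisfies

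$$\mathbb E_v\sup_{g\in\mathcal G}|\langle v,g\rangle|\le\mathbb E\big[M_\xi|\langle v,z_\xi\rangle|\big]\le M.$$

By Fact 3 and Markov's inequality, the following hold together with probability at least $0.85$:

- $\|g\|\le\|\Pi g\|+\epsilon/2$ for all $g\in\mathcal G$;
- $\mathbb E_\xi[M_\xi^2\|\Pi z_\xi\|^2]\le20M^2$;
- $\tilde f$ has smoothness constant at most $L\,\mathbb E_\xi\|\Pi z_\xi\|^2\le20L$.

Run Algorithm 1 on $\tilde f$ with these parameters and accuracy $\epsilon/2$, and map its output back by $\Pi^\top$. The smoothness of individual losses, at most $L\|\Pi\|^2$, affects only the difference step $\eta$. The success probability is at least $0.85\cdot0.9>2/3$. ∎

### Proof of Theorem 2

Use only the first $k=\lfloor\min\{n,\ \min\{M^2,\Delta L\}/(800\epsilon^2)\}\rfloor$ coordinates. Put $a=10\epsilon/\sqrt k$, and draw $\vartheta$ uniformly from $\{\pm a\}^k$. The loss is one of the following, each with probability $1/2$:

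- $2\langle\zeta,x\rangle$, where $\zeta\sim N(\vartheta,\frac{M^2}{8k}I_k)$;
- $2\phi(x_i)$, where $i$ is uniform in $[k]$, $\phi(0)=0$, and $\phi'(t)$ is $Lt/2$ clipped to $[-M/2,M/2]$.

These are $L$-smooth ridge functions, and $\mathbb EM_\xi^2\le200\epsilon^2+\frac34M^2\le M^2$. The objective is $f(x)=\sum_i[\vartheta_ix_i+\phi(x_i)/k]$. Since $ka\le M/2$, its gap is $k^2a^2/L\le\Delta$.

If $\vartheta_ix_i\ge0$, then $|\partial_if(x)|\ge a$. An $\epsilon$-stationary point therefore determines all but $k/100$ of the signs of $\vartheta$. A method that solves the class yields a sign estimator with average error below $0.35$.

Reveal each nonlinear loss completely. For a linear loss, orthogonalize each query against the earlier queries to the same sample. The answer is then either redundant or equivalent to $\langle\vartheta,w\rangle$ plus fresh $N(0,M^2/(8k))$ noise, for a unit vector $w$. Flipping $\vartheta_i$ contributes $16ka^2w_i^2/M^2$ to the Kullback–Leibler divergence.

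By the chain rule, the divergence of the whole run, averaged over $i$ and $\vartheta$, is at most $16a^2Q/M^2$. Pinsker's and Jensen's inequalities give an average sign error of at least $\frac12(1-\sqrt{8a^2Q/M^2})$. Hence $Q\ge cM^2/a^2$, as required. ∎

### Proof of Theorem 3

Choose $C_\delta$ so that the hypothesis implies $n\ge2K\lambda^{q+2}$. The claimed bound equals $\epsilon^\delta n\epsilon^{-2}/(\epsilon s)$.

If (3) gives $r<1$, then $1/(\epsilon s)\lesssim1$. The claim then follows from Theorem 2 for small $\epsilon$.

Otherwise use $\mathcal D$, and suppose $Q+1\le b^rQ_0/2$. This number is at most $\epsilon^{-5}$. Treat the output as one more query to a fresh sample. By Lemmas 4 and 5, an $\epsilon$-stationary output finds node $J$. By Lemma 6, outside a negligible event this forces $t_1<\dots<t_J\le Q+1$.

Then $\mathcal E_m$ holds for at least half of the $b^r$ leaves. By Lemma 6 and Markov's inequality, this has probability $o(1)$. So for some fixed choice of directions, the method succeeds with probability below $2/3$.

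Every method that solves the class therefore has $Q+1>b^rQ_0/2$. By the maximality of $r$, and since $s\ge1$,

$$b^r\gtrsim(\epsilon s)^{-q/(q+6)}\ge\epsilon^{\delta/2}/(\epsilon s).$$

Together with $Q_0\gtrsim n\epsilon^{-2}$, this proves the claim for small $\epsilon$. ∎
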